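\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AC}{\mathsf{AC}}
\newcommand{\TC}{\mathsf{TC}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\MC}{\mathcal{MC}_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Space Hardness\\ of Structured Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huang proved that approximately solving integer linear systems reduces in $\TC^0$ to approximately solving 2-commodity systems. He concluded that a (nearly) logarithmic-space solver for multi-commodity Laplacians, truss stiffness matrices or total variation matrices would give one for all integer systems with polynomially bounded entries and condition number. His proof implements the reductions of Kyng and Zhang and relies on their error analysis. We give a short, self-contained proof with a different reduction, which replaces each equation by a fixed number of equations whose average is the original one. The reduction to 2-commodity systems is in $\AC^0$ and leaves the accuracy parameter unchanged.
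\end{abstract}

\section{Introduction}

The known cost of solving a linear system depends heavily on the structure of its matrix. Systems in the Laplacian of an undirected graph can be solved approximately in nearly linear time \cite{ST14}, and nothing comparable is known in general. Kyng and Zhang \cite{KZ17} found a barrier close to the Laplacians: a nearly linear time solver for any of three modest generalizations would handle all integer systems with polynomially bounded entries and condition number.

The picture for space is similar. Well-conditioned matrices can be inverted in quantum logarithmic space \cite{TS13}. For undirected Laplacians there are classical solvers, using logarithmic space with randomness \cite{DLT17} and nearly logarithmic space without it \cite{MRSV17}. Huang \cite{Huang20} carried the barrier of Kyng and Zhang over to this setting by computing their reductions with threshold circuits of constant depth.

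\subsection{Our results}

We give a simpler proof of Huang's theorems. Norms are Euclidean or spectral. We write $\Pi_A$ for the orthogonal projection onto $\im A$, $A^\dagger$ for the pseudoinverse, and $\kappa(A)=\norm{A}\norm{A^\dagger}$. As in \cite{KZ17}, \emph{approximately solving} $(A,b,\eps)$ means finding an \emph{$\eps$-solution} of $(A,b)$, that is, a vector $z$ with
\[
\norm{Az-\Pi_Ab}\le\eps\norm{\Pi_Ab}.
\]
The system may be singular or inconsistent. For a positive semidefinite $M$ and $d\in\im M$, solving $Mz=d$ to accuracy $\eps$ means $\norm{z-M^\dagger d}_M\le\eps\norm{M^\dagger d}_M$, where $\norm{v}_M^2=v^\top Mv$. Solvers output fixed-point numbers. A randomized solver is understood to print its coordinates in order, each short enough to fit in its work space.

\begin{theorem}\label{thm:hard}
Suppose that systems in multi-commodity Laplacians, in 2D truss stiffness matrices, or in total variation matrices can be solved to accuracy $\eps$ in space (nearly) logarithmic in the input length, the condition number and $1/\eps$. Then $\eps$-solutions of all $m\times n$ integer systems with polynomially bounded entries and condition number can be found in space (nearly) logarithmic in $mn/\eps$. If the first solver is randomized and works in expectation or with high probability, then so does the second.
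\end{theorem}

The classes come from \cite{KZ17}. Let $\G$ consist of the integer matrices with no zero row or column. We identify a row of a matrix with a linear form in the variables that index its columns. In the first two classes below, each element $v$ of a set of \emph{vertices} carries two variables $x_v,y_v$, which need not both be used.
\begin{itemize}
\item $B\in\MC$ if each row is a multiple of $x_u-x_v$, of $y_u-y_v$, or of $(x_u-y_u)-(x_v-y_v)$, for some vertices $u\ne v$. Then $B^\top B$ is a \emph{2-commodity Laplacian}, a special case of a multi-commodity Laplacian.
\item $B$ is a \emph{2D truss incidence matrix} if the vertices have distinct positions $s_v\in\mathbb R^2$ and each row is a multiple of $\langle s_u-s_v,(x_u-x_v,\,y_u-y_v)\rangle$ for some $u\neq v$. Then $B^\top B$ is a \emph{2D truss stiffness matrix}.
\item A \emph{total variation matrix} has the form $\sum_g E_g^\top(W_g-r_gr_g^\top)E_g$. Here the edges of a graph are partitioned into groups $g$, $E_g$ is the signed edge-vertex incidence matrix of a group, $W_g$ is diagonal, and $W_g\succeq r_gr_g^\top$.
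\end{itemize}

A \emph{reduction} consists of one circuit that produces the new instance and another that turns any solution of it into a solution of the old one. The main theorem is the following.

\begin{theorem}\label{thm:main}
There is an $\AC^0$-reduction, and hence a $\TC^0$-reduction, from approximately solving $\G$ to approximately solving $\MC$. It maps $(A,b,\eps)$, where $A$ is $m\times n$ with $w$-bit entries, to $(B,c,\eps)$. The matrix $B$ has $O(mnw)$ rows and columns and integer entries of $w+O(\log nw)$ bits, the entries of $c$ are copies of those of $b$, and $\kappa(B)\le\poly(m,n,2^w)\,\kappa(A)$.
\end{theorem}

Section~\ref{sec:other} treats the other two classes, and also the strict 2-commodity matrices considered in \cite{KZ17,Huang20}.

\paragraph{Earlier work.}
The reduction of \cite{KZ17} first makes all row sums zero, then makes the positive part of each row sum to a power of two, and then eliminates variables in rounds of pairing. Ding, Kyng, Probst Gutenberg and Zhang \cite{DKPZ22} follow the same route to difference-average equations. The number of gadgets varies from row to row, which calls for square-root weights. Huang's circuits approximate these weights and use prefix sums to recover who is paired with whom. The bounds on errors and condition numbers are left to \cite{KZ17}.

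In our construction every row gets the same number of new rows, in positions fixed in advance. There is no pairing, no weight to approximate and no change of accuracy, and one lemma supplies the analysis of both steps.

The ingredients have precedents. Splitting a row into pieces linked by new variables is the \emph{matrix stretching} of Grcar \cite{Grcar90}, applied to least squares by Adlers and Bj\"orck \cite{AB00}. Lemma~\ref{lem:stretch} is a variant of their results, proved here in full. Carry variables for binary coefficients are used by Itai \cite{Itai78}; see also \cite{DKZ22}. Our gadget extends that of Kyng and Zhang to cycles of any length: its case $L=2$ gives the eight-equation form displayed in \cite{Huang20}. Subtracting a reference variable, and the passages to total variation matrices and to strict matrices, are also ideas from \cite{KZ17}. Unlike their reduction, ours does not preserve sparsity, which matters for their time bounds but not for the theorems above.

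\section{Stretching a linear system}

Integers are written in sign-magnitude form, so a $w$-bit integer has absolute value less than $2^w$. All circuits are logspace-uniform. From circuit complexity we need only the following (see \cite{Vollmer99}).

\begin{fact}\label{fact:add}
The sum or difference of two binary numbers is computable in $\AC^0$, and the sum of polynomially many in $\TC^0$. Functions in uniform $\TC^0$ are computable in logarithmic space.
\end{fact}

Call two rows of a matrix \emph{linked} if some column has exactly two nonzero entries, one in each of these rows, and the two entries sum to zero.

\begin{definition}
Let $A$ be a nonzero $m\times n$ integer matrix, and let $P$ be a matrix with $n$ rows whose columns include those of the identity. An integer matrix $B$ is a \emph{stretching of $A$ via $P$} if its rows form $m$ blocks of a common size $N$ such that
\begin{enumerate}
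\item[(S1)] the average of the rows in block $i$ is row $i$ of $AP$;
\item[(S2)] the rows of each block are connected by links.
\end{enumerate}
\end{definition}

Let $J$ be the $mN\times m$ matrix that repeats each coordinate of a vector $N$ times. Then $J^\top$ sums over blocks, $J^\top J=NI$, and (S1) reads $J^\top B=NAP$.

\begin{lemma}\label{lem:stretch}
Let $B$ be a stretching of $A$ via $P$.
\begin{enumerate}
\item[(i)] For all $b$ and $\eps$, if $z$ is an $\eps$-solution of $(B,Jb)$, then $Pz$ is an $\eps$-solution of $(A,b)$.
\item[(ii)] $\kappa(B)\le 3N\norm{B}^2\kappa(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both matrices are integral and nonzero, so $\norm A,\norm B\ge1$, and in particular $\norm{A^\dagger}\le\kappa(A)$. We claim that
\begin{equation}\label{eq:claim}
J^\top f\in\im A\quad\Longrightarrow\quad f=Bz\ \text{ for some $z$ with }\ \norm z\le 3N\norm B\,\kappa(A)\norm f .
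\end{equation}
First we match the block sums of $f$. Pad $A^\dagger J^\top f/N$ with zeros to a vector $z_1$ with $Pz_1=A^\dagger J^\top f/N$. Then $\norm{z_1}\le\kappa(A)\norm f$. The remainder $\rho=f-Bz_1$ has $J^\top\rho=0$ and $\norm\rho\le2\norm B\kappa(A)\norm f$.

Next we produce $\rho$ from the links. Choose a spanning tree of links in each block. The part $\rho_i$ of $\rho$ in block $i$ sums to zero, so it is a combination of the vectors $e_r-e_{r'}$ over the tree edges $rr'$. The coefficient of an edge is the sum of $\rho_i$ over the side of the tree containing $r$, which has absolute value at most $\sqrt N\norm{\rho_i}$. A nonzero integer multiple of each such vector is a column of $B$, and each tree has fewer than $N$ edges. Hence $\rho=Bz_2$ with $\norm{z_2}\le N\norm\rho$, and $z=z_1+z_2$ proves \eqref{eq:claim}.

By (S1), every $f\in\im B$ satisfies $J^\top f\in\im A$. So \eqref{eq:claim} bounds $\norm{B^\dagger}$ and gives (ii).

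For (i), we have $J\Pi_Ab\in\im B$ by \eqref{eq:claim}, and $B^\top(Jb-J\Pi_Ab)=NP^\top A^\top(b-\Pi_Ab)=0$. Thus $\Pi_BJb=J\Pi_Ab$, and
\[
\norm{APz-\Pi_Ab}=\frac1N\norm{J^\top(Bz-J\Pi_Ab)}\le\frac1{\sqrt N}\norm{Bz-\Pi_BJb}\le\frac{\eps}{\sqrt N}\norm{J\Pi_Ab}=\eps\norm{\Pi_Ab}.\qedhere
\]
\end{proof}

\section{The main reduction in $\AC^0$}\label{sec:main}

We stretch twice: once to split the coefficients into digits, and once to reach $\MC$.

\paragraph{From $\G$ to sums of differences.}
Write $A_{ij}=\sum_{k=0}^{w-1}2^kd_{ijk}$, where $d_{ijk}\in\{-1,0,1\}$ is bit $k$ of $|A_{ij}|$ times the sign of $A_{ij}$. Take variables $x_0,x_1,\dots,x_n$, and carry variables $h_{i,k}$ for $1\le i\le m$ and $0<k<w$. Let $h_{i,0}$ and $h_{i,w}$ be other names for $x_0$. Define a matrix $D$ whose block $i$ consists of the $w$ rows
\begin{equation}\label{eq:digits}
w2^k\Bigl[\,\sum_{j=1}^n d_{ijk}(x_j-x_0)+2(h_{i,k+1}-x_0)-(h_{i,k}-x_0)\Bigr],\qquad 0\le k<w.
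\end{equation}
The carries telescope, so these rows have average $\sum_jA_{ij}(x_j-x_0)$. For $0<k<w$, the variable $h_{i,k}$ has coefficient $w2^k$ in row $k-1$ and $-w2^k$ in row $k$, and it occurs nowhere else. So $D$ is a stretching of $A$ via the map $(Pz)_j=x_j-x_0$.

\begin{example}
Take $w=3$, and set $x_0=0$ for readability. The equation $5x_1-3x_2=b$ becomes
\[
3(x_1-x_2+2h_1)=b,\qquad 6(-x_2+2h_2-h_1)=b,\qquad 12(x_1-h_2)=b.
\]
\end{example}

The bracket in \eqref{eq:digits} is a sum of exactly $n+2$ differences of two variables. Indeed, its $j$th term is $x_j-x_0$, $x_0-x_j$ or $x_0-x_0$, and the carries contribute $(h_{i,k+1}-x_0)+(h_{i,k+1}-h_{i,k})$.

\paragraph{From sums of differences to $\MC$.}
Regard each variable of $D$ as the $x$-variable of its own vertex. We state the gadget with general coefficients, since this will also give trusses.

\begin{definition}[Cycle gadget]
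Consider a row written as $\sum_{t=1}^La_t(x_{p_t}-x_{q_t})$, where $L\ge2$, the $a_t$ are nonzero integers, and $p_t=q_t$ is allowed. Let $\gamma$ be a nonzero integer. Create new vertices $u_t,v_t$ for $1\le t\le L$, and put $v_{L+1}=v_1$. The \emph{cycle gadget} consists of the following $4L$ rows, each multiplied by $4L$:
\begin{align}
&a_t(x_{p_t}-x_{u_t}),\tag{$1_t$}\\
&a_t(x_{u_t}-x_{v_t})-\gamma(y_{u_t}-y_{v_t}),\tag{$2_t$}\\
&a_t(x_{v_t}-x_{q_t}),\tag{$3_t$}\\
&\gamma(y_{u_t}-y_{v_{t+1}}).\tag{$4_t$}
\end{align}
\end{definition}

\begin{lemma}\label{lem:cycle}
Replacing every row of a nonzero integer matrix by a cycle gadget, with the same $L$ for all rows, gives a stretching via the projection onto the old variables.
\end{lemma}

\begin{proof}
The four displayed forms sum to $a_t(x_{p_t}-x_{q_t})+\gamma(y_{v_t}-y_{v_{t+1}})$. The second term cancels around the cycle, which gives (S1). Each new variable occurs in exactly two rows, with opposite coefficients. The variables $x_{u_t}$, $x_{v_t}$ and $y_{u_t}$ link $(2_t)$ to $(1_t)$, $(3_t)$ and $(4_t)$, respectively, and $y_{v_{t+1}}$ links $(4_t)$ to $(2_{t+1})$. This gives (S2).
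\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Obtain $B$ from $D$ by replacing row $(i,k)$ by its cycle gadget with $L=n+2$ and $a_1=\dots=a_L=\gamma=w2^k$. Since $a_t=\gamma$, we have $B\in\MC$. Let $c$ repeat each entry of $b$ exactly $4Lw$ times. The matrix $B$ has $4Lmw$ rows and $O(mnw)$ columns, and its nonzero entries have the form $\pm4Lw2^k$. Thus $\norm D,\norm B\le\poly(m,n,2^w)$.

Now apply Lemma~\ref{lem:stretch} twice. It gives $\kappa(B)\le\poly(m,n,2^w)\,\kappa(A)$, and it shows that for any $\eps$-solution of $(B,c)$, the vector $(x_j-x_0)_{j=1}^n$ is an $\eps$-solution of $(A,b)$.

The rows and columns of $B$ are indexed by sets depending only on $m,n,w$. Each entry is determined, in logarithmic space, by its position and at most one digit $d_{ijk}$. So each bit of $B$ is a fixed function of at most two input bits, and the bits of $c$ and $\eps$ are copied. Recovering the solution takes one subtraction per coordinate, which is in $\AC^0$ by Fact~\ref{fact:add}. If instances are also required to carry an upper bound on the condition number, we multiply that bound by a hard-wired power of two.
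\end{proof}

\section{Other classes, and space hardness}\label{sec:other}

\begin{proposition}\label{prop:other}
\begin{enumerate}
\item[(i)] For the matrix $B$ of Section~\ref{sec:main}, $B^\top B$ is a total variation matrix with groups of at most two edges.
\item[(ii)] There is a $\TC^0$-reduction from approximately solving $\G$ to approximately solving 2D truss incidence matrices. It leaves $\eps$ unchanged and copies the right-hand side as in Theorem~\ref{thm:main}. The new matrix has $O(mn)$ rows and columns. Its entries and vertex coordinates are integers bounded by $\poly(m,n,2^w)$, and its condition number is at most $\poly(m,n,2^w)\,\kappa(A)$.
\end{enumerate}
\end{proposition}

\paragraph{Total variation matrices.}
\begin{proof}[Proof of (i)]
Take the variables as the nodes of a graph, and form one group for each row. A row $a(x_u-x_v)$ or $a(y_u-y_v)$ gives a single edge, with $W=a^2$ and $r=0$. A row $a(x_u-x_v)-a(y_u-y_v)$ gives the two edges $x_ux_v$ and $y_uy_v$, with $W=2a^2I$ and $r=(a,a)^\top$, so that
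\[
W-rr^\top=a^2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}\succeq0 .
\]
In both cases the quadratic form of the group is the square of the row. The groups are disjoint because no two rows of $B$ involve the same pair of vertices.
\end{proof}

\paragraph{Trusses.}
Here no digits are needed, because a coefficient can be stored in the slope of a bar. We draw the cycle gadget as a sawtooth.

\begin{proof}[Proof of (ii)]
Take vertices $p=-1,0,1,\dots,n$, and place $p$ at $(0,p)$. Let $C=2^w$, $T=2Cn^2$ and $L=2n+2$. For row $i$ of $A$, set $q_t=0$ for all $t$, and let $p_t,a_t$ for $t=1,\dots,L$ be
\[
\begin{array}{c|ccc|c|ccc|c}
p_t&1&\cdots&n&-1&1&\cdots&n&-1\\\hline
a_t&A_{i1}+C&\cdots&A_{in}+C&-T&-C&\cdots&-C&T+\sum_jjA_{ij}
\end{array}
\]
Every $a_t$ is nonzero, $\sum_ta_tp_t=0$, and
\[
\sum_t a_t(x_{p_t}-x_0)=\sum_jA_{ij}(Pz)_j,\qquad\text{where }(Pz)_j=x_j-x_0+j(x_{-1}-x_0).
\]
The matrix $AP$ is a stretching of $A$ with $N=1$. Replace each of its rows by the cycle gadget for this expression, with $\gamma=-1$. Lemmas~\ref{lem:stretch} and~\ref{lem:cycle} give the claims on accuracy and condition number.

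It remains to place the new vertices. For row $i$, put $f_1=2Ti$ and $f_{t+1}=f_t+a_tp_t$, so that $f_{L+1}=f_1$. Place $v_t$ at $(f_t,0)$ and $u_t$ at $(f_{t+1},p_t)$. Then rows $(1_t)$ and $(3_t)$ join points on a horizontal line, and row $(4_t)$ joins points on a vertical line. For row $(2_t)$ we have $s_{u_t}-s_{v_t}=p_t\,(a_t,1)$. So all four are truss rows, provided the points are distinct.

The sequence $f_1,\dots,f_L$ rises strictly for $n$ steps, by less than $T$ in total. It then jumps up by $T$, and falls strictly for $n$ steps, again by less than $T$ in total. Its terms are therefore distinct and lie in $[2Ti,2T(i+1))$. These intervals are disjoint for different $i$ and do not contain $0$. Since $p_t\ne0$, all the points are distinct.

The matrix, the positions and the recovered vector $Pz$ are computed by iterated addition, as multiplication by $p_t$, $j$ or $4L$ is a sum of $O(n)$ terms. By Fact~\ref{fact:add} the reduction is in $\TC^0$.
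\end{proof}

\paragraph{Space hardness.}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We may discard zero rows and columns, and we have $2^w,\kappa(A)\le\poly(m,n)$. Take $(B,c)$ from Theorem~\ref{thm:main} or Proposition~\ref{prop:other}, so that $M=B^\top B$ lies in the class that the solver handles, and put $d=B^\top c$. The dimensions and entries of $M$ and $d$ are polynomially bounded, and so is $\kappa(M)=\kappa(B)^2$. Every bit of this instance, including the underlying graph, groups or positions, is computable in logarithmic space. We can therefore run the solver, recomputing its input bits on demand, in space (nearly) logarithmic in $mn/\eps$.

Since $BM^\dagger d=\Pi_Bc$, a solution of $Mz=d$ to accuracy $\eps$ is exactly an $\eps$-solution of $(B,c)$. (If the solver instead bounds the relative Euclidean error of $z$ or of $Mz$, run it with accuracy $\eps/K$ for a polynomial bound $K\ge\kappa(B)$.) We output $(x_j-x_0)_j$, or $(x_j-x_0+j(x_{-1}-x_0))_j$ for trusses. For a deterministic solver this is ordinary composition of space-bounded algorithms. For a randomized solver, order the variables so that $x_0$ and, if present, $x_{-1}$ come first. Store these values and convert each $x_j$ as it is printed, so that one run suffices.

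Lemma~\ref{lem:stretch}(i) holds for every $\eps$, so on each run the relative error of our output is at most that of $z$ for $(B,c)$. Guarantees in expectation and with high probability therefore carry over.
\end{proof}

\paragraph{More restrictive classes.}
A matrix in $\MC$ is \emph{strict} if each pair of vertices carries either all three types of row or none. The following supplement is not used above.

\begin{proposition}
Given also a bound $K\ge\kappa(A)$, approximately solving $\G$ reduces in $\TC^0$ to approximately solving strict integer matrices in $\MC$. The accuracy becomes $\eps/2$, and the entries and condition number of the new matrix are at most $\poly(m,n,2^w,K,1/\eps)$.
\end{proposition}

\begin{proof}
Take $(B,c)$ from Section~\ref{sec:main}, with $R$ rows, $V$ vertices and the resulting bound $K'\ge\kappa(B)\ge\norm{B^\dagger}$. For each row of $B$, put the two missing types of row on the same pair of vertices into a matrix $E$, with unit weights. Then $\norm E\le3R$. From the leading bits of $K'$ and $\eps$, compute a power of two $\mu\ge6RK'/\eps$ within a constant factor of this bound. Define
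\[
B'=\begin{pmatrix}\mu B\\E\end{pmatrix},\qquad c'=\begin{pmatrix}\mu c\\0\end{pmatrix},\qquad c''=\begin{pmatrix}\mu\Pi_Bc\\0\end{pmatrix}.
\]
The new instance is $(B',c',\eps/2)$, and $B'$ is strict.

The vector $c'-c''$ is orthogonal to $\im B'$, so $\Pi_{B'}c'=\Pi_{B'}c''$, and this vector has norm at most $\mu\norm{\Pi_Bc}$. The distance from $c''$ to $\im B'$ is at most $\norm{B'B^\dagger c-c''}=\norm{EB^\dagger c}\le\frac\eps2\mu\norm{\Pi_Bc}$. Hence every $\frac\eps2$-solution $z$ of $(B',c')$ satisfies
\[
\mu\norm{Bz-\Pi_Bc}\le\norm{B'z-c''}\le\norm{B'z-\Pi_{B'}c'}+\norm{\Pi_{B'}c''-c''}\le\eps\mu\norm{\Pi_Bc},
\]
so it is an $\eps$-solution of $(B,c)$.

Finally, $\norm{B'z}^2\ge\sum_{uv}\bigl((x_u-x_v)^2+(y_u-y_v)^2\bigr)$, where the sum is over the pairs that carry rows, and both sides vanish on the same vectors. The nonzero Laplacian eigenvalues of an unweighted graph on $V$ vertices are at least $1/V^2$. Therefore $\kappa(B')\le V\norm{B'}$.
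\end{proof}

\end{document}
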